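\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\cO{{\mathcal{O}}}
\def\cS{{\mathcal{S}}}
\def\cV{{\mathcal{V}}}
\def\cX{{\mathcal{X}}}
\def\eu{{\mathrm{e}}}
\def\Cs{{\mathsf{C}_\sigma}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Efficient recovery of sparse vectors from\\ the optimal number of sinusoidal features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sinusoidal feature map sends a data vector $x\in\R^n$ to $\exp(iAx)$. Soltani and Hegde showed that, for a suitably designed $A$, an $s$-sparse vector of norm at most $R$ can be recovered to accuracy $\varepsilon$ from noisy features. Their sample complexity contains the product $s\log(n/s)\cdot\log(R/\varepsilon)$. Bounds in which the logarithms add have been known for decoders that search over all supports.

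We determine the sample complexity of this problem and attain it in polynomial time. Let $\Lambda=\log(n/s)+\log(R/\varepsilon)$. We first give a matrix with $\cO(s\Lambda)$ rows from whose features all such vectors can be recovered efficiently, even if a constant fraction of the features is corrupted by an adversary. We then find the leading constant. Under complex Gaussian noise of any fixed variance $\sigma^2$, as $R/\varepsilon\to\infty$, the necessary and sufficient number of features is $(1+o(1))s\Lambda/\Cs$, where $\Cs$ is the capacity of the phase-modulated Gaussian channel. Both decoders run in time polynomial in $n$ and $\log(R/\varepsilon)$.
\end{abstract}

\section{Introduction}

\subsection{Setup}

Random sinusoidal features were introduced by Rahimi and Recht~\cite{RR} to reduce the cost of kernel methods. The same observation model describes sensors and quantizers with a periodic response~\cite{Bou,SSH}. One observes
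\begin{equation}\label{eq:model}
y=\exp(iAx)+e,\qquad A\in\R^{m\times n},
\end{equation}
where the exponential acts entrywise and $e$ is noise. The data vector belongs to
\[
\cX=\{x\in\R^n:\ \|x\|_0\le s,\ \|x\|_2\le R\},\qquad 1\le s\le n.
\]
The task is to design $A$, with as few rows as possible, together with a fast decoder whose output obeys $\|\widehat x-x\|_2\le\varepsilon$.

Soltani and Hegde~\cite{SH} take $A=DB$, where $B$ is Gaussian with $q=\cO(s\log(n/s))$ rows and $D$ is a stack of random diagonal matrices. Their algorithm, MF-Sparse, estimates each entry of $Bx$ by a matched filter and then runs CoSaMP. Their main theorem states that, under Gaussian noise of variance $\sigma^2$, it reaches accuracy $\cO(\varepsilon)$ with probability $1-\delta$ from
\begin{equation}\label{eq:SH}
m=\cO\Big((1+\sigma^2)\,s\log\frac ns\,\log\frac{Rq}{\varepsilon\delta}\Big)
\end{equation}
features. A description of $x$ to accuracy $\varepsilon$, however, takes only about $s\Lambda$ nats, where
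\[
\Lambda=\log\frac ns+\log\frac R\varepsilon .
\]
We ask whether an efficient decoder can work at this rate. Throughout, $R\ge3\varepsilon$, so that $\Lambda>1$.

\subsection{Contributions}

Our first result (Theorem~\ref{thm:main}) gives one matrix with $m=\cO(s\Lambda)$ rows that works for every $x\in\cX$ and every noise vector with $\|e\|_1\le cm$. It also tolerates small departures from sparsity. Under Gaussian noise it replaces \eqref{eq:SH} by
\begin{equation}\label{eq:ours}
m=\cO\big((1+\sigma^2)\,s\Lambda+\sigma^2\log(1/\delta)\big).
\end{equation}
For example, when $s=\sqrt n$ and $R/\varepsilon=n$, the count drops from $s\log^2n$ to $s\log n$. Decoding takes $\cO(mn)+n\Lambda^{\cO(1)}$ operations, whereas the grid search in MF-Sparse grows linearly with $R/\varepsilon$. The result extends to one-bit periodic features and to real sine features, a model for which \cite{SH} gave experiments but no guarantee.

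Our second result identifies the constant. For fixed $\sigma>0$ and $\delta\in(0,1)$, under circular complex Gaussian noise, the least number of features that recovers each $x\in\cX$ with probability $1-\delta$ is
\begin{equation}\label{eq:sharp}
(1+o(1))\,\frac{s\log(n/s)+s\log(R/\varepsilon)}{\Cs}\qquad\text{as }R/\varepsilon\to\infty,
\end{equation}
uniformly in $1\le s\le n$. The constant $\Cs$ is defined in \eqref{eq:cap}. A polynomial-time decoder attains \eqref{eq:sharp} (Theorem~\ref{thm:sharp}), and no design or decoder does better (Theorem~\ref{thm:lower}). The latter theorem also shows that \eqref{eq:ours} has the optimal order in all parameters when $\sigma\ge1$, $\delta\le1/2$ and $R/\varepsilon$ exceeds an absolute constant.

As in \cite{SH}, the matrix is ours to design. The matrices that we decode efficiently differ from the one in \cite{SH}, and we do not claim that they approximate a prescribed kernel. We do not determine the optimal rate as $\sigma\to0$. The hidden constants are large, and we report no experiments.

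\subsection{Techniques}

The product in \eqref{eq:SH} arises because each of the $q$ projections is measured at a full set of frequencies. We instead give each row of a sparse hashing matrix a single frequency. The $\cO(\Lambda)$ rows that contain a coordinate then serve both to isolate it and to encode its value. One pass estimates most coordinates. We repeat with geometrically smaller sparsity until so few errors remain that a design of the form $DB$ is affordable. The later passes use few rows, and an adversary could corrupt all of them. We protect these rows with a recursive code whose coefficients are integers, so that it acts on phases modulo $2\pi$.

To obtain the sharp constant, we split the coordinates at random into groups that typically have a bounded number of nonzeros. Within a group we learn the values, and then the locations, a few digits at a time. Each step is a matched filter over a short list and operates near capacity. The first decoder repairs the small fraction of groups that fail.

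\subsection{Comparison with prior work}

The closest bound is due to Keriven and Gribonval~\cite[Proposition~3]{KG}. Applied to sparse vectors with kernel bandwidth of order $\varepsilon$, it shows that $\cO(s\log(nR/\varepsilon)+\log(1/\delta))$ reweighted Gaussian features stably determine a fixed vector. Their decoder minimizes a nonconvex loss over the whole model, and they leave efficient algorithms open. Boufounos~\cite{Bou} had earlier tied the performance of periodic one-bit quantizers to the entropy of the model, also assuming an ideal decoder. So the additive form of the rate is known when computation is ignored. To our knowledge, attaining it in polynomial time at a constant noise level is new, as is the threshold \eqref{eq:sharp}.

Tractable methods include hierarchical quantization~\cite{Bou2}, whose refinement across scales we use in Section~\ref{sec:sharp}, and extensions of MF-Sparse to modulo sensors and demixing~\cite{SSH,SH2}. Guarantees for the Lasso with modulo measurements give an error that decays polynomially in $m$~\cite{GS}. Noiseless identifiability is studied in~\cite{PSM}. For i.i.d.\ Gaussian matrices, noisy periodic observations are hard to invert in suitable regimes under lattice assumptions~\cite{SZB,GVV}, which is one reason to design $A$.

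We borrow several tools. Hashing with decreasing sparsity comes from chaining pursuit~\cite{GSTV}, and our collision count from sparse recovery with expanders~\cite{BGIKS}. Treating gross errors as extra unknowns is from~\cite{LDB,Li}. The protecting code adapts Spielman's recursion~\cite{Spi} and the graph construction of~\cite{ABNNR} to phases. Section~\ref{sec:sharp} follows the plan of concatenated coding~\cite{For} and uses classical random coding and change-of-measure arguments (see~\cite{PPV}).

\section{Mathematical model and Algorithm}\label{sec:alg}

Logarithms are natural, $\eu=\exp(1)$, and $[n]=\{1,\dots,n\}$. Running times count arithmetic operations and evaluations of elementary functions. For $u\in\C^p$ and $\phi\in\R^p$, write
\[
\err(u,\phi)=\frac1p\,\|u-\exp(i\phi)\|_1 .
\]
If $v$ is known, multiplying $y$ entrywise by $\exp(-iAv)$ turns features of $x$ into features of $x-v$ and preserves every $|e_l|$. We call this \emph{demodulation}.

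The proofs use absolute constants $\beta=1/240$, $\alpha$ (Lemma~\ref{lem:dense}) and $g$ (Lemma~\ref{lem:reduce}). After these we fix a sufficiently large even integer $Q$, and then a sufficiently large $C_1$. Set
\[
\tau=Q^{-3},\qquad N=16Q\Lambda R/\varepsilon .
\]
We track the residual of the algorithm through the sets
\[
\cS(r,\rho)=\Big\{x\in\R^n:\ \sum_{j}\min\big(1,|x_j|/\rho\big)\le r,\quad \|x\|_2\le N\rho\sqrt r\Big\}.
\]
A positive integer $r$ is \emph{admissible} if $r\ge s/(Q\Lambda)$. In that case $\eu n/r\le Q\Lambda\exp(\Lambda)$.

\subsection{Line spectral estimation}

We first estimate a single tone from corrupted samples without a grid search. We use Chinese remainder decoding~\cite{GRS}: given primes $p_1<\dots<p_K$ and $K'<K$, an integer in $[0,p_1\cdots p_{K'})$ can be recovered in polynomial time from its $K$ residues if fewer than $(K-K')\log p_1/(\log p_1+\log p_K)$ of them are wrong.

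\begin{lemma}\label{lem:tone}
For each $L\ge1$ there are times $t_1,\dots,t_d\in[0,2\pi]$, with $L\le d=\cO(L)$, and a decoder running in time $L^{\cO(1)}$ with the following property. If $|v|\le\exp(L)$ and $\sum_l|u_l-\exp(it_lv)|\le\beta d$, then its output on $u$ satisfies $|\widehat v-v|\le1$.
\end{lemma}

\begin{proof}
Let $P$ be a large constant multiple of $L$. By Chebyshev's estimates, $(P,2P]$ contains $K=\Theta(P/\log P)$ primes. Put $k=\lceil16\log(2P)\rceil$. For each of these primes $p$, choose $a_1,\dots,a_k\in\{0,\dots,p-1\}$ such that
\[
\sum_{l=1}^k\cos(2\pi a_l\nu/p)\le k/2\qquad\text{for all integers }\nu\not\equiv0\pmod p .
\]
By Hoeffding's inequality a uniform choice fails with probability at most $p\exp(-k/8)\le1/(2P)$, and a choice can be checked in time $P^{\cO(1)}$. Since $|\exp(i\theta)-1|\ge1-\cos\theta$, the words $(\exp(2\pi ia_l\nu/p))_{l\le k}$ of distinct residues $\nu$ are at $\ell_1$ distance at least $k/2$. Use the $Kk$ times $2\pi a_l/p$ and $Kk$ copies of the time $2\pi$. Thus $d=2Kk=\Theta(P)$.

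The mean $\bar u$ of the samples at time $2\pi$ is within $2\beta$ of $\exp(2\pi iv)$. Hence $\varphi=\arg(\bar u)/(2\pi)\in[-\frac12,\frac12]$ satisfies $|v-\varphi-\nu|\le\beta/2$ for an integer $\nu$ with $|\nu|\le\exp(L)+1$. Multiply the other samples by $\exp(-it_l\varphi)$. Their total distance from the numbers $\exp(it_l\nu)$ is then at most $(2+\pi)\beta Kk\le6\beta Kk$.

For each prime choose the residue with the nearest word. A mistake requires error at least $k/4$ on the samples of that prime, so at most $24\beta K=K/10$ residues are wrong. Take $K'=\lfloor K/2\rfloor$. The error threshold quoted above is at least $K/6$, and $P^{K'}>2\exp(L)+4$ when $P/L$ is large. After a known shift that makes it nonnegative, $\nu$ is therefore recovered. Output $\nu+\varphi$.
\end{proof}

From now on $L=C_1\Lambda$, so that $d=\Theta(\Lambda)$ and $\exp(L)\ge QN$. We clip the output of the tone decoder to $[-QN,QN]$, and let it output $0$ if it finds no answer within its time bound.

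\subsection{Sparse recovery}

Put $\lambda=\beta/(136Q)$ and $w=15r/\lambda$, an integer. Draw independent uniform maps $h_1,\dots,h_d:[n]\to[w]$. The \emph{sieve block} with parameters $(r,\rho)$ has $wd$ rows, given by
\begin{equation}\label{eq:sieve}
(Ax)_{l,b}=\frac{t_l}{\rho}\sum_{j:\,h_l(j)=b}x_j,\qquad l\in[d],\ b\in[w].
\end{equation}
To decode it, project each observation $u_{l,b}$ onto the unit disc, which cannot increase its error. For each $j$, run the tone decoder on $(u_{l,h_l(j)})_{l\le d}$ to get $\widehat v_j$. Set $\widehat x_j=\rho\widehat v_j$ if $|\widehat v_j|>2$, and $\widehat x_j=0$ otherwise.

\begin{lemma}\label{lem:sieve}
Let $r$ be admissible. With probability at least $1-\exp(-3\Lambda)$ over the sieve block, for all $x\in\cS(r,\rho)$ and all $u$ with $\err(u,Ax)\le2\tau$, we have $x-\widehat x\in\cS(r/Q,6Q\rho)$.
\end{lemma}

\begin{proof}
\emph{Expansion.} For $U\subseteq[n]$ let $\Gamma(U)=\{(l,h_l(j)):l\in[d],\,j\in U\}$. We claim that, with the stated probability,
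\begin{equation}\label{eq:expand}
|\Gamma(U)|\ge(1-\lambda)d|U|\qquad\text{whenever }|U|\le2r .
\end{equation}
Fix $U$ of size $k\le2r$ and reveal its $dk$ hash values in turn. Each repeats an earlier row with conditional probability at most $k/w$. By the Chernoff bound, the probability of at least $\lambda dk$ repeats is at most $(\eu k/(\lambda w))^{\lambda dk}\le(k/(2\eu r))^{\lambda dk}$. There are at most $(\eu n/k)^k$ such sets, and $\lambda d\ge1$. So \eqref{eq:expand} fails with probability at most
\[
\sum_{k\ge1}\Big(\frac{\eu n}{2r}\exp(-\lambda d)\Big)^k\le\exp(-3\Lambda)
\]
for large $C_1$. The rest of the proof is deterministic.

\emph{Few tones are badly corrupted.} Put $\omega_j=\min(1,|x_j|/\rho)$ and
\[
E_j=\sum_{l}\big|u_{l,h_l(j)}-\exp(it_lx_j/\rho)\big| .
\]
Let $|T|\le r$. By \eqref{eq:expand}, at most $2\lambda dr$ pairs $(j,l)$ with $j\in T$ share their row with another member of $T$. Each contributes at most $2$ to $\sum_{j\in T}E_j$. The remaining pairs occupy distinct rows. The contribution of such a pair is at most the noise in its row plus $2\pi\omega_{j'}$ for each $j'\notin T$ hashed to that row, because $|\exp(it_lx_{j'}/\rho)-1|\le2\pi\omega_{j'}$.

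Let $d_{j'}=|\Gamma(\{j'\})\cap\Gamma(T)|$. If $U$ is disjoint from $T$ and $|U|\le r$, then
\[
(1-\lambda)d(|T|+|U|)\le|\Gamma(T\cup U)|\le d(|T|+|U|)-\sum_{j'\in U}d_{j'} .
\]
Thus any $r$ of the numbers $d_{j'}$, $j'\notin T$, sum to at most $2\lambda dr$. Since $0\le\omega_{j'}\le1$ and $\sum\omega_{j'}\le r$, also $\sum_{j'\notin T}\omega_{j'}d_{j'}\le2\lambda dr$. Altogether,
\[
\sum_{j\in T}E_j\le(4+4\pi)\lambda dr+2\tau wd\le\frac{\beta dr}{4Q},
\]
where we used $17\lambda=\beta/(8Q)$ and $\tau w=\cO(r/Q^2)$ with $Q$ large. As $T$ was any set of at most $r$ indices, fewer than $r/(4Q)$ indices have $E_j>\beta d$.

\emph{The residual.} Call $j$ bad if $E_j>\beta d$ or $|x_j|>QN\rho$. The second condition holds for at most $r/Q^2$ indices, so at most $r/(2Q)$ are bad. For every other $j$, Lemma~\ref{lem:tone} gives $|\rho\widehat v_j-x_j|\le\rho$. If this estimate is kept then $|x_j|>\rho$, and if it is discarded then $|x_j|\le3\rho$. In both cases $|x_j-\widehat x_j|\le\min(|x_j|,3\rho)\le3\rho\omega_j$. Hence
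\[
\sum_j\min\Big(1,\frac{|x_j-\widehat x_j|}{6Q\rho}\Big)\le\frac r{2Q}+\frac{3r}{6Q}=\frac rQ .
\]
On bad indices $|\widehat x_j|\le QN\rho$. Therefore $\|x-\widehat x\|_2\le\|x\|_2+QN\rho\sqrt{r/(2Q)}\le N\cdot6Q\rho\sqrt{r/Q}$.
\end{proof}

Each sieve block loses a constant factor in precision. Sieving until no errors remain would therefore cost an extra $s\log s$ rows. We stop early and finish with a block of the form $DB$, as in~\cite{SH}. Let $q=rd$, let $B\in\R^{q\times n}$ have i.i.d.\ $\mathcal N(0,1/q)$ entries, and put $\rho'=\rho/\sqrt d$. The \emph{dense block} with parameters $(r,\rho)$ has the $rd^2$ rows
\[
(Ax)_{l,j}=t_l(Bx)_j/\rho',\qquad l\in[d],\ j\in[q].
\]

\begin{lemma}\label{lem:dense}
Let $r$ be admissible. With probability at least $1-\exp(-3\Lambda)$ over $B$, for all $x\in\cS(r,\rho)$ and all $u$ with $\err(u,Ax)\le2\tau$, one can compute $\widehat x$ with $\|\widehat x-x\|_2\le16\rho\sqrt r$ in time $\cO(qn\Lambda)+q\Lambda^{\cO(1)}$.
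\end{lemma}

\begin{proof}
Let $\Psi=[\,B\ \ I\,]$. We first show that, for a small absolute constant $\alpha$,
\begin{equation}\label{eq:rip}
\|\Psi_W^T\Psi_W-I\|\le1/4
\end{equation}
whenever $W$ consists of a set $S$ of at most $3r$ columns of $B$ and a set $U$ of at most $3\alpha q$ columns of $I$. The left side is at most $\|B_S^TB_S-I\|+\|B_{U,S}\|$. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2\exp(-t^2/2)$~\cite{DS}. Take $t=\sqrt q/50$. For small $\alpha$ and large $d$, both terms are then at most $1/8$, except with probability $4\exp(-q/5000)$. The number of pairs $(S,U)$ is at most
\[
\big(Q\Lambda\exp(\Lambda)\big)^{3r}\big(\eu/(3\alpha)\big)^{3\alpha q}\le\exp(q/10000)
\]
for small $\alpha$ and large $C_1$. A union bound gives \eqref{eq:rip} with the stated probability.

Put $\Delta=\rho\sqrt r=\rho'\sqrt q$. Write $x=x'+x''$, where $x'$ keeps the at most $r$ entries larger than $\rho$ in magnitude. Since $\|x''\|_\infty\le\rho$ and $\|x''\|_1\le r\rho$, the vector $x''$ is a convex combination of $r$-sparse vectors of norm at most $\Delta$. By \eqref{eq:rip},
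\[
\|x''\|_2\le\Delta,\qquad\|Bx''\|_2\le2\Delta,\qquad\|Bx\|_2\le4N\Delta .
\]
Decode the $q$ tones and multiply by $\rho'$ to obtain $\widehat z$. At most $16q/Q^2$ entries of $Bx/\rho'$ lie outside $[-QN,QN]$, and at most $2\tau q/\beta$ tones have error above $\beta d$. For large $Q$ these exceptions number at most $\alpha q$. Every other entry of $\widehat z-Bx$ has magnitude at most $\rho'$. Consequently
\[
\|\widehat z-\Psi\xi\|_2\le3\Delta\quad\text{for some }\xi=(x',f)\text{ with }\|f\|_0\le\alpha q,\ \ \|\xi\|_2\le(Q+5)N\Delta .
\]

Now run iterative hard thresholding~\cite{BD} from $\xi_0=0$. Form $b=\xi_k+\Psi^T(\widehat z-\Psi\xi_k)$, and let $\xi_{k+1}$ keep the $r$ largest entries of its first part and the $\lfloor\alpha q\rfloor$ largest of its second part. Let $W$ be the union of the supports of $\xi,\xi_k,\xi_{k+1}$. Then $\|\xi_{k+1}-b_W\|_2\le\|\xi-b_W\|_2$, so \eqref{eq:rip} gives
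\[
\|\xi_{k+1}-\xi\|_2\le2\|b_W-\xi\|_2\le\tfrac12\|\xi_k-\xi\|_2+7\Delta .
\]
After $\cO(\log N)=\cO(\Lambda)$ iterations the error is at most $15\Delta$. Output the first part of the last iterate.
\end{proof}

\subsection{Protecting the small blocks}

The preceding lemmas need a small average error within each block. To deduce this from a small average error overall, we use a code that halves the error.

\begin{lemma}\label{lem:reduce}
For every $p\ge1$ there is an integer matrix $E^{(p)}$ with $Qp/2$ rows and $p$ columns, and a decoder running in time $\cO(p)$, with the following property. For all $\phi\in\R^p$, it turns any $u$ with $\err(u,E^{(p)}\phi)\le2\tau$ into a vector $u'$ with $\err(u',\phi)\le\tau$.
\end{lemma}

\begin{proof}
For an absolute constant $g$ and every $p$, one can construct a $g$-regular multigraph on $[p]$ whose normalized adjacency matrix $W$ has norm at most $1/50$ on the vectors with zero sum. Indeed, explicit constant-degree expanders exist in every size~\cite{Gol}, and we may add loops and take a fixed power.

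Put $k=Q/2$. We claim that some $F\in\Z^{k\times g}$ satisfies
\begin{equation}\label{eq:inner}
\|\exp(iF\psi)-\mathbf 1\|_1\ge k/4\qquad\text{whenever }\max_a|\exp(i\psi_a)-1|\ge\tau/6 .
\end{equation}
Draw the entries independently and uniformly from $\{1,\dots,24/\tau\}$. For a fixed such $\psi$, summing a geometric series gives $|\E\exp(i(F\psi)_l)|\le1/2$. Hence $\E|\exp(i(F\psi)_l)-1|\ge1/2$, and by Hoeffding's inequality the norm in \eqref{eq:inner} is below $3k/8$ with probability at most $\exp(-k/128)$. The set of these $\psi$ modulo $2\pi$ has an $\ell_\infty$ net of radius $\tau/(192g)$ and size $Q^{\cO(g)}$. Passing to a net point changes the norm by at most $k/8$. A union bound proves the claim for large $Q$.

For each vertex, let $\psi\in\R^g$ list the entries of $\phi$ at its neighbors. The vectors $F\psi$ together form $E^{(p)}\phi$. Fix a net of constant size whose codewords $\exp(iF\psi)$ approximate every codeword within $k/16$ in $\ell_1$. At each vertex, decode to the net point with the nearest codeword. Call a vertex bad if its $k$ observations have total error at least $k/16$. At any other vertex the decoded and true codewords are within $3k/16$. By \eqref{eq:inner}, all its $g$ estimates of the numbers $\exp(i\phi_j)$ are then accurate to $\tau/6$.

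The fraction $\zeta$ of bad vertices is at most $32\tau\le1/4$, and $\|W\mathbf 1_{\rm bad}-\zeta\mathbf 1\|_2^2\le\zeta p/2500$. So at most $16\zeta p/2500\le\tau p/4$ indices $j$ receive half or more of their $g$ estimates from bad vertices. For each $j$, let $u'_j$ be an estimate that is within $\tau/3$ of more than half of its estimates, or $1$ if there is none. Outside the exceptional indices such an estimate exists and has error at most $\tau/2$. Thus $\err(u',\phi)\le\tau/2+2\cdot\tau/4=\tau$.
\end{proof}

We now assemble the feature map. Let $r_0$ be the least power of $Q$ with $r_0\ge2s$, and set
\[
\rho_0=\frac{\varepsilon}{16Q\Lambda\sqrt{r_0}},\qquad r_j=r_0Q^{-j},\qquad\rho_j=(6Q)^j\rho_0 .
\]
Let $J\ge1$ be the first index with $Q^J\ge\Lambda$ or $r_J<1$. Then $Q^J<Q\Lambda$. For $j<J$ let $A_j$ be a sieve block with parameters $(r_j,\rho_j)$. It has $m_j=15r_jd/\lambda$ rows, and $m_j=Qm_{j+1}$. Define matrices $\widetilde A_j$ with $2m_j$ rows by
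\[
\widetilde A_{J-1}=\begin{bmatrix}A_{J-1}\\A_{J-1}\end{bmatrix},\qquad
\widetilde A_j=\begin{bmatrix}A_j\\E^{(2m_{j+1})}\widetilde A_{j+1}\end{bmatrix}\quad(j<J-1).
\]
The matrix $A$ consists of $\widetilde A_0$ and, if $r_J\ge1$, a dense block $A_J$ with parameters $(r_J,\rho_J)$. Algorithm~\ref{alg:sieve} is the decoder.

\begin{algorithm}[t]
\caption{\textsc{Sieve-Sparse}}\label{alg:sieve}
\begin{algorithmic}
\State \textbf{Inputs:} $y$ and the blocks of $A$
\State \textbf{Output:} $\widehat x$
\State \textbf{Stage 1: Error reduction}
\State $u\leftarrow$ the entries of $y$ that belong to $\widetilde A_0$
\For{$j=0,\dots,J-1$}
\State $u^j\leftarrow$ first half of $u$
\State if $j<J-1$, apply Lemma~\ref{lem:reduce} to the second half of $u$ and call the result $u$
\EndFor
\State \textbf{Stage 2: Sieving}
\State $\widehat x\leftarrow0$
\For{$j=0,\dots,J-1$}
\State demodulate $u^j$ by $\widehat x$, decode the block $A_j$, and add the result to $\widehat x$
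\EndFor
\State \textbf{Stage 3: Dense recovery} (only if $r_J\ge1$)
\State demodulate the features of $A_J$ by $\widehat x$, apply Lemma~\ref{lem:dense}, and add the result to $\widehat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of Sieve-Sparse]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $1\le s\le n$ and $R\ge3\varepsilon$. The matrix $A$ has $m=\cO(s\Lambda)$ rows. With probability at least $1-\exp(-\Lambda)$ over $A$, Sieve-Sparse applied to $y=\exp(iAx)+e$ returns $\widehat x$ with $\|\widehat x-x\|_2\le\varepsilon$, simultaneously for all $e$ with $\|e\|_1\le cm$ and all $x$ with
\begin{equation}\label{eq:class}
\|x\|_2\le R,\qquad\min_{\|v\|_0\le s}\|x-v\|_1\le c\,\varepsilon\sqrt s/\Lambda .
\end{equation}
Its running time is $\cO(mn)+n\Lambda^{\cO(1)}$.
\end{theorem}

\begin{proof}
The matrix $\widetilde A_0$ has $2m_0=\Theta(s\Lambda)$ rows. If the dense block is present, then $\Lambda\le Q^J<Q\Lambda$, so it also has $r_Jd^2=\Theta(s\Lambda)$ rows. Every $r_j$ that is used in a block is admissible. The conclusions of Lemmas~\ref{lem:sieve} and~\ref{lem:dense} therefore hold for all blocks, except with probability $(J+1)\exp(-3\Lambda)\le\exp(-\Lambda)$.

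For small $c$, the average error on each of the two parts of $A$ is at most $\tau$. If $\err(u,\widetilde A_jx)\le\tau$, then each half of $u$ has average error at most $2\tau$. Lemma~\ref{lem:reduce} turns the second half into features of $\widetilde A_{j+1}x$ with average error at most $\tau$. By induction, $\err(u^j,A_jx)\le2\tau$ for all $j<J$.

We have $N\rho_0\sqrt{r_0}=R$. Since $r_0\le2Qs$, the tail in \eqref{eq:class} is at most $s\rho_0$ for small $c$. Hence $x\in\cS(r_0,\rho_0)$. By Lemma~\ref{lem:sieve}, the residual after Stage~2 lies in $\cS(r_J,\rho_J)$. If $r_J<1$, all its entries are below $\rho_J$ in magnitude, so its $\ell_1$ norm is at most $r_J\rho_J\le\rho_J\sqrt{r_J}$. Otherwise Lemma~\ref{lem:dense} applies. In both cases, using $6\sqrt Q\le Q$,
\[
\|\widehat x-x\|_2\le16\rho_J\sqrt{r_J}=16(6\sqrt Q)^J\rho_0\sqrt{r_0}\le16Q\Lambda\rho_0\sqrt{r_0}=\varepsilon .
\]
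Stage~1 takes time $\cO(m)$, Stage~2 decodes $Jn$ tones, and Stage~3 has $q=\cO(s)$. Demodulation costs $\cO(mn)$ in total.
\end{proof}

In particular, a fixed matrix with this property exists. From it we obtain guarantees for other observation models.

\begin{corollary}\label{cor:models}
In each case below, a fixed matrix and a decoder running in time $\cO(mn)+n\Lambda^{\cO(1)}$ recover every $x$ satisfying \eqref{eq:class} to accuracy $\varepsilon$. Here $c'>0$ is an absolute constant.
\begin{enumerate}
\item[(a)] $y=\sin(Ax)+e$ with $\|e\|_1\le c'm$ and $m=\cO(s\Lambda)$.
\item[(b)] $y=\lfloor Ax/\pi\rfloor\bmod2$ with up to $c'm$ flipped bits and $m=\cO(s\Lambda)$.
\item[(c)] $y=\exp(iAx)+e$ or $y=\sin(Ax)+e$, with i.i.d.\ centered real or complex Gaussian noise of variance $\sigma^2$ and $m$ as in \eqref{eq:ours}. Recovery holds with probability at least $1-\delta$ over the noise.
\end{enumerate}
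\end{corollary}

\begin{proof}
Let $\phi$ be one of the $m'=\cO(s\Lambda)$ phases in Theorem~\ref{thm:main}. For (a), observe $\sin\phi$ and $\sin(\phi/2)$, project them onto $[-1,1]$, and use $\exp(i\phi)=1-2\sin^2(\phi/2)+i\sin\phi$. The total error grows by a factor of at most $4$. For (b), the bits $\lfloor2^j\phi/\pi\rfloor\bmod2$, $0\le j<j_0$, determine $\phi$ modulo $2\pi$ to within $2\pi2^{-j_0}$, and a flipped bit affects only one phase. Take $j_0$ to be a large constant.

For (c), repeat each row $k$ times and average. By Gaussian concentration the averaged noise obeys
\[
\|\bar e\|_1\le\sqrt{m'}\,\|\bar e\|_2\le\sigma\sqrt{m'/k}\,\big(\sqrt{m'}+\sqrt{2\log(1/\delta)}\big)
\]
with probability at least $1-\delta$. This is at most $cm'$ for some $k=\cO(1+\sigma^2+\sigma^2\log(1/\delta)/m')$. For sine features apply the same argument to (a).
\end{proof}

\section{The sharp threshold}\label{sec:sharp}

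In this section the noise is i.i.d.\ circular complex Gaussian with $\E|e_l|^2=\sigma^2>0$. (If it were real, the imaginary parts in \eqref{eq:model} would be noiseless.) Let $p_\theta$ be the density of $\exp(i\theta)+e_1$, and let $\bar p$ be its average over $\theta\in[0,2\pi)$. With $I_0$ the modified Bessel function, define
\begin{equation}\label{eq:cap}
\imath(y)=\log\frac{p_0(y)}{\bar p(y)}=\frac{2\operatorname{Re}y}{\sigma^2}-\log I_0\Big(\frac{2|y|}{\sigma^2}\Big),\qquad\Cs=\E\,\imath(1+e_1).
\end{equation}
The number $\Cs$ is the mutual information between a uniform phase and its noisy feature. It is the capacity of the channel studied by Wyner~\cite{Wyn}, and $0<\Cs\le\log(1+\sigma^{-2})$.

\subsection{Matched filtering over a list}

\begin{lemma}\label{lem:list}
For $\sigma>0$ and $\eta\in(0,1)$ there are $\kappa,Y,c_0>0$ and $M\ge1$ with the following property. Let $z\in\R^p$, and let $\cV\subset\R^p$ be a finite set containing a point within distance $\rho$ of $z$. Let $B\in\R^{k\times p}$ have i.i.d.\ $\mathcal N(0,\kappa^2/\rho^2)$ entries, where $k\ge(1+\eta)\log|\cV|/\Cs$, and let $y=\exp(iBz)+e$. Then
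\[
\widehat z=\argmax_{v\in\cV}\sum_{l:\,|y_l|\le Y}\operatorname{Re}\big(y_l\exp(-i(Bv)_l)\big)
\]
satisfies $\|\widehat z-z\|_2\le M\rho$ with probability at least $1-2\exp(-c_0k)$.
\end{lemma}

\begin{proof}
Define $\xi>0$ by $\Cs-5\xi=\Cs/(1+\eta)$. Put $f(y)=\imath(y)\mathbf 1\{|y|\le Y\}$, with $Y$ so large that $\E f(1+e_1)\ge\Cs-\xi$. The function $f$ is bounded. For every $y$, the map $\theta\mapsto f(y\exp(i\theta))$ is $2Y/\sigma^2$-Lipschitz, and its exponential has average $1$ over $\theta$. The estimate $\widehat z$ maximizes
\[
S(v)=\sum_lf\big(y_l\exp(-i(Bv)_l)\big)=\sum_lf\big((1+e'_l)\exp(i(B(z-v))_l)\big).
\]
Here $e'_l=e_l\exp(-i(Bz)_l)$. By circular symmetry, $e'$ has the law of $e$ and is independent of $B$.

Take $\kappa=\xi\sigma^2/(2Y)$. For a fixed $v$ with $\|v-z\|_2\le\rho$, the summands are i.i.d.\ and bounded, with mean at least $\Cs-2\xi$. By Hoeffding's inequality, $S(v)\ge k(\Cs-3\xi)$ except with probability $\exp(-c_0k)$, for some $c_0\in(0,\xi]$.

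If $\|v-z\|_2>M\rho$, then $(B(z-v))_l$ is Gaussian with standard deviation above $\kappa M$. Its law modulo $2\pi$ tends to the uniform law in total variation as $M\to\infty$. For large $M$ we thus have $\E\exp S(v)\le\exp(k\xi)$. By Markov's inequality, the probability that some such $v\in\cV$ has $S(v)\ge k(\Cs-3\xi)$ is at most $|\cV|\exp(-k(\Cs-4\xi))\le\exp(-k\xi)$.
\end{proof}

The set $\cX$ has an $(\varepsilon/M)$-net of size $\exp(s\Lambda+\cO(s))$. So ordinary Gaussian features already attain \eqref{eq:sharp} if exhaustive search is allowed. The proof still applies when each row of $B$ is multiplied by an independent uniform variable on $[-1,1]$, which up to scale is the ensemble of~\cite{SH} with one diagonal block. To decode efficiently, we arrange that every list is short.

\subsection{Recovery by groups}

Fix $\sigma>0$ and $\eta,\delta\in(0,1)$. In this subsection, constants may depend on these three numbers, and $\Lambda$ is sufficiently large in terms of them. Take $M,c_0$ from Lemma~\ref{lem:list}. Let $\gamma\in(0,1)$ be a small constant, to be chosen below, and set
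\begin{gather*}
a=\big\lceil\max(2/\eta,\,2\Cs/c_0)\big\rceil,\qquad b=\Big\lceil\frac{16}{\eta^2\gamma\delta}\Big\rceil,\qquad G=\max(1,\lfloor s/b\rfloor),\qquad\mu=s/G,\\
h=\lfloor(1+\eta)\mu\rfloor,\qquad w=\lceil\Lambda\rceil,\qquad K=w^a,\qquad k=\big\lceil(1+\eta)^2h\log K/\Cs\big\rceil .
\end{gather*}
Note that $1\le\mu<2b$. Form $G$ \emph{groups} of $w$ \emph{cells}, each cell having $\lceil n/s\rceil$ positions. Assign the $n$ coordinates to positions by a uniformly random injection. This is possible because $Gw\ge s$. Put
\[
\rho_t=\frac{R\Lambda}{\sqrt s\,K^t},\qquad\rho_*=\frac{\varepsilon}{\Lambda^2\sqrt s},\qquad T_1=\lceil\log_K(\rho_0/\rho_*)\rceil,\qquad T_2=\lceil\log_K\lceil n/s\rceil\rceil .
\]
The algorithm, which we call \emph{Group-MF}, has three stages. The first two treat each group separately. Each of their steps applies Lemma~\ref{lem:list}, with $k$ fresh Gaussian rows, to a linear image of $x$.

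\emph{Stage 1: Values.} Let $z\in\R^w$ list the sums of $x$ over the cells of the group, and start from $\widehat z_0=0$. For $t=1,\dots,T_1$, obtain $\widehat z_t$ by applying the lemma to $z$ with $\rho=\rho_t/M$ and
\[
\cV=\Big\{v\in\frac{\rho_t}{M\sqrt h}\Z^w:\ \|v\|_0\le h,\ \|v-\widehat z_{t-1}\|_\infty\le2\rho_{t-1}\Big\}.
\]
This list always contains $\widehat z_{t-1}$. Put $\widehat z=\widehat z_{T_1}$.

\emph{Stage 2: Locations.} Write the positions within a cell with $T_2$ digits in base $K$. For $t=1,\dots,T_2$, let $z^{(t)}\in\R^{w\times K}$ have as its entry $(j,\ell)$ the sum of $x$ over the positions of cell $j$ whose digit $t$ is $\ell$. Apply the lemma to $z^{(t)}$ with $\rho=\rho_*$. The list consists of the arrays obtained by placing each nonzero $\widehat z_j$ somewhere in row $j$. The outputs specify a position in each cell with $\widehat z_j\ne0$. Assign the value $\widehat z_j$ to the coordinate at that position, if there is one. Taken over all groups, this defines $\widetilde x\in\R^n$.

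\emph{Stage 3: Repair.} If $s'=\lfloor\gamma s\rfloor\ge1$, append the matrix of Corollary~\ref{cor:models}(c) for sparsity $s'$, radius $7R\Lambda$, accuracy $\varepsilon$ and failure probability $\delta/4$. Demodulate its features by $\widetilde x$, decode, and add the result to $\widetilde x$. If $s'=0$, return $\widetilde x$.

Only the lists depend on earlier outputs. The matrix $A$ is drawn in advance, without reference to $x$ or $y$.

\begin{theorem}[Sample complexity of Group-MF]\label{thm:sharp}
For all $\sigma>0$ and $\eta,\delta\in(0,1)$ there is $\Lambda_0$ such that the following holds whenever $\Lambda\ge\Lambda_0$. Group-MF uses
\[
m\le(1+\eta)^5\,s\Lambda/\Cs
\]
features and runs in time $\cO(mn)+n\Lambda^{\cO(1)}$. For each $x\in\cX$, it returns $\widehat x$ with $\|\widehat x-x\|_2\le\varepsilon$ with probability at least $1-\delta$ over $A$ and $e$.
\end{theorem}

\begin{proof}
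\emph{Number of features.} We have $(T_1+T_2)\log K\le\Lambda+\cO(\log\Lambda)$ and $Gh\le(1+\eta)s$. So the first two stages use $G(T_1+T_2)k\le(1+\eta)^4s\Lambda/\Cs$ rows. If $s'\ge1$, then $s'\ge\gamma s/2$, and the value of $\Lambda$ for Stage~3 is
\[
\Lambda'=\log(n/s')+\log(7R\Lambda/\varepsilon)\le2\Lambda .
\]
That stage uses at most $C(1+\sigma^2)\gamma s\Lambda+C\sigma^2\log(4/\delta)$ rows, with $C$ absolute. Choose $\gamma$ so that this is at most $\eta s\Lambda/\Cs$ for large $\Lambda$.

\emph{Size of the lists.} A list in Stage~1 has at most
\[
w^h(4KM\sqrt h+1)^h\le(w^2K)^h\le K^{(1+\eta)h}
\]
members, and a list in Stage~2 has at most $K^h$. Thus $k$ is large enough for Lemma~\ref{lem:list}. Since $a$ and $h$ are bounded, each step takes time $\Lambda^{\cO(1)}$, which gives the running time.

\emph{A regular group.} Call a group regular if it holds at most $h$ nonzeros of $x$, these lie in distinct cells, and their Euclidean norm is at most $\rho_0$. Fix the injection and a regular group. Then $\|\widehat z_0-z\|_2\le\rho_0$. Suppose that $\|\widehat z_{t-1}-z\|_2\le\rho_{t-1}$. Rounding $z$ to the grid of step $t$ gives a member of $\cV$ within $\rho_t/M$ of $z$. The list depends only on earlier rows and noise. So, conditionally on those, $\|\widehat z_t-z\|_2\le\rho_t$ except with probability $2\exp(-c_0k)\le2\Lambda^{-2}$. If all these steps succeed, then $\|\widehat z-z\|_2\le\rho_*$.

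In Stage~2, the array that uses the true digits in the occupied cells is at distance $\|\widehat z-z\|_2\le\rho_*$ from $z^{(t)}$. Hence the output is within $M\rho_*$ of $z^{(t)}$, again except with probability $2\Lambda^{-2}$. On this event, digit $t$ is correct in every cell with $|z_j|>M\rho_*$. As $T_1+T_2\le\Lambda$, all steps of the group succeed with probability at least $1-2/\Lambda$. In that case at most $2h$ of its cells contribute to $\|x-\widetilde x\|_1$, each by at most $(2M+1)\rho_*$.

\emph{Failed groups.} Say that a group fails if it is not regular or one of its steps does not succeed. Let $L_j$ be the number of nonzeros of $x$ in group $j$, and put $Z=\sum_{j\text{ failed}}(L_j+h)$. The vector $x-\widetilde x$ has at most $Z$ nonzeros in the failed groups.

If $G=1$, then $L_1\le h$. Otherwise $G\le s/b$, and $L_j$ is hypergeometric with mean $\mu'\le\mu$ and variance at most $\mu$. If $L_j>h$, then $L_j-\mu>\eta\mu$, and so
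\[
L_j\le\frac{2(L_j-\mu)}{\eta}\le\frac{2(L_j-\mu')^2}{\eta^2\mu}.
\]
The groups with $L_j>h$ therefore contribute at most $4s/(\eta^2b)\le\gamma\delta s/4$ to $\E Z$. Every other failed group contributes at most $2h$. The expected number of pairs of nonzeros that share a cell is at most $s^2/(2Gw)\le bs/w$. At most $s/\Lambda^2$ groups have norm above $\rho_0$. Hence
\[
\E Z\le\frac{\gamma\delta s}4+2h\Big(\frac{bs}w+\frac s{\Lambda^2}+\frac{2G}\Lambda\Big)\le\frac{\gamma\delta s}2 .
\]
By Markov's inequality, $Z\le s'$ with probability at least $1-\delta/2$.

\emph{The repair.} On this event, $x-\widetilde x$ is within $\ell_1$ distance
\[
2hG(2M+1)\rho_*=\cO(\varepsilon\sqrt s/\Lambda^2)
\]
of an $s'$-sparse vector. If $s'=0$, then $s<1/\gamma$, this distance is below $\varepsilon$, and we are done. Otherwise it is below $c\varepsilon\sqrt{s'}/\Lambda'$. Moreover, $\widetilde x$ always has at most $2s$ nonzeros, each of magnitude at most $\sum_{t\ge0}2\rho_t\le4\rho_0$. So $\|x-\widetilde x\|_2\le7R\Lambda$, and $x-\widetilde x$ satisfies \eqref{eq:class} with the parameters of Stage~3. Demodulation does not change the law of the noise. The repair thus fails with probability at most $\delta/4$, plus $\exp(-\Lambda')\le\delta/4$ for the draw of its matrix.
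\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Suppose that a possibly random $A\in\R^{m\times n}$ and an arbitrary decoder recover each $x\in\cX$ to accuracy $\varepsilon$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\delta\le1/2$ and $R/\varepsilon$ exceeds an absolute constant, then $m=\Omega\big(\sigma^2(s\Lambda+\log(1/\delta))\big)$.
\item[(b)] For all $\sigma>0$ and $\eta,\delta\in(0,1)$, if $R/\varepsilon$ is sufficiently large in terms of $\sigma,\eta,\delta$, then $m\ge(1-\eta)s\Lambda/\Cs$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $V=\lfloor R/(2\varepsilon)\rfloor$ and $n_0=\lfloor n/s\rfloor$. Take $s$ disjoint blocks of $n_0$ coordinates. Let $\mathcal F\subset\cX$ consist of the vectors supported on these blocks that have exactly one nonzero in each, with value in $(\varepsilon/\sqrt s)\{V+1,\dots,2V\}$. Then $|\mathcal F|=(n_0V)^s$.

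Consider two members at distance at most $2\varepsilon$. Their locations differ in at most $2s/V^2$ blocks. Their lists of values differ by $\varepsilon/\sqrt s$ times an integer vector of squared norm at most $4s$. The number of such integer vectors is at most $\exp(4s)\big(\sum_{j\in\Z}\exp(-j^2)\big)^s\le\exp(5s)$. So any ball of radius $\varepsilon$ contains at most $2^sn_0^{2s/V^2}\exp(5s)$ members. This is a fraction at most $\exp(-H)$ of $\mathcal F$, where
\[
H=s\big((1-2/V^2)\log n_0+\log V-6\big).
\]
As $R/\varepsilon\to\infty$, we have $H=(1-o(1))s\Lambda$ uniformly in $n$ and $s$.

Let $\mathbb P$ be the law of $(x,A,y)$ when $x$ is uniform on $\mathcal F$. Let $\bar{\mathbb P}$ be the law under which the $y_l$ are instead i.i.d.\ with density $\bar p$ and independent of $(x,A)$. The decoder succeeds with probability at least $1-\delta$ under $\mathbb P$ and at most $\exp(-H)$ under $\bar{\mathbb P}$. Under $\mathbb P$, the log-likelihood ratio
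\[
S=\sum_{l=1}^m\imath\big(y_l\exp(-i(Ax)_l)\big)
\]
is a sum of independent copies of $\imath(1+e_1)$, which has mean $\Cs$ and finite variance.

For (a), the data processing inequality gives $m\Cs\ge(1-\delta)H-\log2$. Since $\Cs\le\sigma^{-2}$, this yields $m=\Omega(\sigma^2s\Lambda)$. Next take two vectors of $\cX$ more than $2\varepsilon$ apart. The divergence between their laws of $(A,y)$ is at most $4m/\sigma^2$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12\exp(-4m/\sigma^2)$, that is, $m\ge\frac{\sigma^2}4\log\frac1{4\delta}$. The two bounds together prove (a).

For (b), a change of measure gives
\[
1-\delta\le\mathbb P\big(S>(1-\eta/2)s\Lambda\big)+\exp\big((1-\eta/2)s\Lambda-H\big).
\]
If $m\Cs<(1-\eta)s\Lambda$, Chebyshev's inequality bounds the first term by $\cO_{\sigma,\eta}(1/(s\Lambda))$. Both terms then tend to $0$ as $R/\varepsilon\to\infty$, uniformly in $n$ and $s$, which is a contradiction.
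\end{proof}

Since $\eta$ is arbitrary, Theorems~\ref{thm:sharp} and~\ref{thm:lower}(b) establish \eqref{eq:sharp}.

\end{document}
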